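\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\Ins}{k\textrm{-}\mathsf{Ins}}
\newcommand{\Del}{k\textrm{-}\mathsf{Del}}
\newcommand{\HI}{\mathsf{H}^{\mathsf{In}}_{\Ins}}
\newcommand{\HD}{\mathsf{H}^{\mathsf{In}}_{\Del}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\alt}{\mathsf{alt}}
\newcommand{\tF}{\widetilde F}
\newcommand{\tK}{\widetilde K}
\newcommand{\tp}{\widetilde\varphi}

\begin{document}
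\title{\textbf{The Input Entropy of the $k$-Deletion/Insertion Channel for Words with a Fixed Number of Runs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input entropy of a received word is the conditional entropy of a uniformly chosen transmitted word. For a single insertion or deletion, Singhvi, Sabary, Bar-Lev and Yaakobi proved that among the $q$-ary received words of length $m$ with $R$ runs, only skewed words minimize this entropy and only balanced words maximize it. We extend their minimization theorem to a growing number $k$ of errors, for all $q$ and $R$. For the $k$-insertion channel, only skewed words are minimizers whenever $k\le cm$, where $c>0$ is a small absolute constant. For this channel and every $k<m$, an explicit skewed word is within $\frac12\ln(6k)$ nats of the minimum, which gives the minimum entropy rate in closed form. For the $k$-deletion channel, only skewed words are minimizers whenever $qk^3\ln m\le cm$. We also find the exact maximum for the $k$-insertion channel when $k\le(q-1)\lfloor m/R\rfloor$. In contrast with the minimum, the maximum for this channel need not be attained by any balanced word when $k$ is a small constant fraction of $m$.
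\end{abstract}

\section{Introduction}
Insertions and deletions are typical errors in DNA storage and in systems with imperfect synchronization. One reason that the capacity of such channels is hard to find is that their conditional entropies vary from word to word~\cite{CR}. The simplest statistic that governs this variation is the number of runs. It is therefore natural to ask how small and how large these entropies can be when the number of runs is prescribed.

We consider the channels that insert, or delete, exactly $k$ symbols of a uniformly chosen word. The \emph{input entropy} of a received word is the entropy of the posterior distribution of the transmitted word. For the $k$-insertion channel it equals the entropy of the output of the $k$-deletion channel on that word, which is the conditional entropy that appears in the mutual information of the deletion channel.

The input entropy was introduced in the study of information leakage~\cite{ARR}. Constant binary words were shown to minimize it for one and two deletions in~\cite{ABC}, and for a fixed received length and large $k$ in~\cite{AMRR}. Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY} solved the problem with a prescribed number of runs for $k=1$. In both channels the minimizers are the \emph{skewed} words, which have at most one run longer than one, and the maximizers are the \emph{balanced} words, whose run lengths differ by at most one. Their journal version~\cite{SSBY2} adds binary entropy formulas for $k=2$ and the unconstrained minimum for $k$ insertions. Ma and Zhang~\cite{MZ} recently found the unconstrained binary maximizers for $k=2$, and the entropy of the alternating word for $k$ insertions. For the \emph{number} of distinct subsequences, the extremal words with a given number of runs were studied by Liron and Langberg~\cite{LL} and, over larger alphabets, by Li, Wang and Fu~\cite{LWF}. Those results concern the support of the distribution and do not determine its entropy. To our knowledge, the entropy problem with a prescribed number of runs has been solved only for $k=1$.

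This work proves the following for $q$-ary received words of length $m$ with $R$ runs. Here $c$ and $C$ are positive absolute constants.
\begin{enumerate}
\item For $k$ insertions with $k\le cm$, only skewed words are minimizers (Theorem~\ref{th:main}). This is the main result.
\item For $k$ insertions with any $k<m$, one explicit skewed word is within $\frac12\ln(6k)$ nats of the minimum (Theorem~\ref{th:all}). The minimum entropy rate follows (Corollary~\ref{cor:rate}).
\item For $k$ deletions with $qk^3\ln m\le cm$, only skewed words are minimizers (Theorem~\ref{th:del}).
\item For $k$ insertions, only balanced words are maximizers if $k\le(q-1)\lfloor m/R\rfloor$, and also if $(q-1)\lfloor m/R\rfloor\ge2$ and $k^3\ln m\le cm$ (Theorem~\ref{th:max}). No balanced word is a maximizer if $q=2$, $4\mid m$, $R=m/2$ and $Cm^{3/4}\le k\le cm$ (Theorem~\ref{th:fail}).
\end{enumerate}
We do not compute the constants. For $k\ge2$ different skewed words can have different entropies, and we do not in general decide which is smallest. The deletion minimum for larger $k$ and the deletion maximum are also left open.

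The proofs cut a word into pieces and compare the uncertainty in the positions of the cuts with the uncertainty created by joining the pieces in another order. Analyzing the deletion pattern run by run, with rare ambiguous events treated separately, is an idea from the capacity literature; see Kanoria and Montanari~\cite{KM} and Venkataramanan, Tatikonda and Ramchandran~\cite{VTR}. Here the estimates must hold for each individual word, and must resolve entropy differences of order $k/m$.

Section~\ref{sec:pre} fixes the notation and states the problem. Section~\ref{sec:char} expresses the input entropy through pieces and cuts. Section~\ref{sec:ext} proves the extremal results, and the Appendix contains two decoding arguments.

\section{Preliminaries and Problem Statement}\label{sec:pre}
We follow the notation of~\cite{SSBY}, except that logarithms are natural. Let $q\ge2$, $\Sigma_q=\{0,\dots,q-1\}$ and $[m]=\{1,\dots,m\}$, where $m\ge2$. A \emph{run} is a maximal block of equal letters, and $\Sigma_{q,R}^m$ is the set of words of length $m$ with $R$ runs. A run is \emph{long} if its length is at least two. A \emph{stretch} is a nonempty word without long runs. Let $\alt_L=1010\cdots$ have length $L$, and define the skewed word
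$$\bs\triangleq0^{m-R+1}\,\alt_{R-1}\in\Sigma_{q,R}^m .$$
The \emph{embedding number} $\omega_{\bx}(\by)$ counts the occurrences of $\bx$ as a subsequence of $\by$. The \emph{leftmost} embedding places each successive symbol as early as possible.

The channel $\Ins$ inserts $k$ independent uniform letters at a uniformly chosen set of positions, and $\Del$ deletes a uniformly chosen set of $k$ positions. Transmission is uniform, $k\ge1$, and $m$ is always the length of the received word $\by$. By Bayes' rule, the posterior probability of $\bx$ is $\omega_{\bx}(\by)/\binom mk$ for $\Ins$ and $\omega_{\by}(\bx)/\big(\binom{m+k}kq^k\big)$ for $\Del$. The entropies of these distributions are $\HI(\by)$ and $\HD(\by)$.

\begin{problem}
Given $q,m,R$ and $k$, find the extremal values of $\HI$ and $\HD$ on $\Sigma_{q,R}^m$, and the run lengths of the words that attain them.
\end{problem}

Throughout,
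$$\delta\triangleq k/m,\qquad\Lambda\triangleq\log(1/\delta),\qquad\xi(r)\triangleq\min\{\delta r,1\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line. ``Small $\delta$'' means that $\delta$ is below an absolute constant, and $o(\cdot)$ refers to $\delta\to0$, uniformly in all other parameters.

Let $h$ be the binary entropy function. A random variable $Z$ on $\{0,1,\dots\}$ with $\E Z\le\mu$ has entropy at most
$$g(\mu)\triangleq\log(1+\mu)+\mu\log(1+1/\mu)\le\min\{1+\log(1+\mu),\ \mu+\mu\log(1+1/\mu)\},$$
the entropy of a geometric variable~\cite{CT}. Since $g$ is concave and increasing with $g(0)=0$,
\begin{equation}\label{eq:rare}
\Pr(\cE)\le p\ \text{ and }\ \E[Z\,\mathbb I_{\cE}]\le p\mu\quad\Longrightarrow\quad\Pr(\cE)H(Z\mid\cE)\le p\,g(\mu).
\end{equation}

\section{Characterization of the Input Entropy}\label{sec:char}
This section treats $\Ins$, with $1\le k<m$. Choose a uniformly random $k$-subset of $[m]$, and call its positions \emph{deleted} and the others \emph{retained}. Any $j$ given positions are all deleted with probability at most $\delta^j$, and such events for disjoint sets are negatively correlated. In particular, the number of deletions among $L$ positions has variance at most $\delta L$.

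Place a word $\bz$ of length at most $m$ on consecutive positions. Let $B_{\bz}$ be its deletion pattern, $D_{\bz}$ its number of deletions, and $X_{\bz}$ the retained word. Their law does not depend on the placement. Patterns with equally many deletions are equally likely, so
$$F(\bz)\triangleq H(B_{\bz}\mid X_{\bz})=\E\log\omega_{X_{\bz}}(\bz).$$
This quantity is unchanged by reversing $\bz$ or renaming its letters. Put
$$\varphi(r)\triangleq F(0^r)=\E\log\binom r{D_{0^r}},\qquad\alpha(L)\triangleq F(\alt_L),\qquad K(\bu,\bv)\triangleq F(\bu\bv)-F(\bu)-F(\bv).$$
We call $K(\bu,\bv)$ the \emph{cost} of the cut between $\bu$ and $\bv$.

\begin{lemma}\label{lem:cut}
For $\by\in\Sigma_q^m$ we have $\HI(\by)=\log\binom mk-F(\by)$. If $\bz=\bz_1\cdots\bz_j$, then
\begin{equation}\label{eq:split}
F(\bz)=\sum_{i=1}^jF(\bz_i)+H(D_{\bz_1},\dots,D_{\bz_j}\mid X_{\bz}).
\end{equation}
In particular $K(\bu,\bv)=H(D_{\bu}\mid X_{\bu\bv})\ge0$. Moreover, $K(\bu'\bu,\bv\bv')\ge K(\bu,\bv)$.
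\end{lemma}
\begin{proof}
The word $X_{\by}$ has the posterior distribution and is a function of the uniform pattern $B_{\by}$, which gives the first claim. Given $X_{\bz}$ and all the $D_{\bz_i}$, the words $X_{\bz_i}$ are known, and the pattern is uniform on a set of size $\prod_i\omega_{X_{\bz_i}}(\bz_i)$. This gives \eqref{eq:split}. For the last claim, condition also on $B_{\bu'}$ and $B_{\bv'}$. Then $X_{\bu\bv}$ is known, and $B_{\bu\bv}$ is uniform among the patterns that produce it.
\end{proof}

The next lemma measures the effect of moving symbols between runs.

\begin{lemma}\label{lem:runs}
For $1\le i<m$, the number $J_i\triangleq\varphi(i+1)-2\varphi(i)+\varphi(i-1)$ is positive and at least $\delta(1/i-\delta)$. If $\delta$ is small, $2\le r\le r'$ and $r+r'-1\le m$, then $G(r,r')\triangleq\varphi(r+r'-1)-\varphi(r)-\varphi(r')$ satisfies
$$G(r,r')\ge c\log(1+\delta r)\qquad\text{and}\qquad G(r,r')\ge\delta\big(\Lambda+\log\xi(r')-2\big).$$
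\end{lemma}
\begin{proof}
Let $B_1,\dots,B_{i+1}$ be the deletion indicators of $i+1$ positions, and let $D$ be their sum. By the chain rule, $\varphi(i+1)-\varphi(i)=H(B_1\mid D)$ and $\varphi(i)-\varphi(i-1)=H(B_1\mid D,B_2)$. Hence $J_i=I(B_1;B_2\mid D)$.

Let $\psi(x)=x\log x$. Given $D=1$, the mutual information is
\begin{equation}\label{eq:one}
\frac{\psi(i+1)-2\psi(i)+\psi(i-1)}{i+1}\ge\frac1{i(i+1)}.
\end{equation}
Since $\Pr(D=1)\ge(i+1)\delta(1-i\delta)$, we get $J_i\ge\delta(1/i-\delta)$.

Now condition on $D=p(i+1)\ge1$. Write the mutual information as a sum of four nonnegative terms $P\log(P/Q)-P+Q$, where $P$ is a joint probability and $Q$ is the product of its marginals. For $B_1=B_2=1$ we have $Q=p^2$ and $Q-P=p(1-p)/i$. This term is therefore at least $(Q-P)^2/(2Q)=(1-p)^2/(2i^2)$, and so $J_i>0$. If $\delta$ is small and $\delta i>1/2$, then $\Pr(1\le D\le(i+1)/2)\ge1-e^{-1/2}-2\delta$, so $J_i\ge c/i^2$. Thus $J_i\ge c\min\{\delta/i,1/i^2\}$ for all $i$ when $\delta$ is small. Finally, as $\varphi(1)=0$,
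\begin{equation}\label{eq:double}
G(r,r')=\sum_{j=1}^{r-1}\ \sum_{i=j+1}^{j+r'-1}J_i\ge\max\Big\{\sum_{i=2}^r(i-1)J_i,\ \sum_{i=2}^{r'}J_i\Big\}.
\end{equation}
The first sum gives the first bound. The second sum, truncated at $1/\delta$, gives the second.
\end{proof}

We next compare a word with the alternating word that has the same number of runs. The description of the embeddings into an alternating word used below appears in~\cite[Theorem 5.1]{MZ}. The ranking step is the easy direction of the Gale--Ryser theorem~\cite{Ry}.

\begin{lemma}\label{lem:alt}
Let $\bz$ have $R$ runs. Call the last position of each run its \emph{leader}, and let $B'$ be the deletion pattern on the other positions. Then $F(\bz)\le\alpha(R)+H(B'\mid X_{\bz})$. In particular, $F(\bw)\le\alpha(|\bw|)$ for every stretch $\bw$.
\end{lemma}
\begin{proof}
It suffices to show that $H(B_{\bz}\mid B',X_{\bz})\le\alpha(R)$. Fix $B'$ and the number $j$ of retained leaders. Their run indices $i_1<\dots<i_j$ form a uniform $j$-subset of $[R]$. With $i_0=0$, write
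$$i_\ell-i_{\ell-1}-1=2n_\ell+\epsilon_\ell,\qquad\epsilon_\ell\in\{0,1\},$$
and call $\bn=(n_1,\dots,n_j)$ the \emph{label} of the subset.

Distinct subsets with the same label produce distinct words. Indeed, at the first $\ell$ where they differ, their values of $i_\ell$ are $i$ and $i+1$ for some $i$. The two patterns agree before the leader of run $i$. The next retained symbol belongs to run $i$ in one pattern and to run $i+1$ in the other, and these runs have different letters.

Rank all labels $1,2,\dots$ in order of increasing $\sum_\ell n_\ell$. The function $\gamma(i)=\psi(i)-\psi(i-1)$ is increasing. If a word is produced by exactly $\omega$ subsets, their labels are distinct, so
$$\omega\log\omega=\sum_{i=1}^\omega\gamma(i)\le\sum_{\text{these subsets}}\gamma\big(\operatorname{rank}(\bn)\big).$$
For $\bz=\alt_R$, the produced word and $(\epsilon_1,\dots,\epsilon_j)$ determine each other. The labels that produce it are exactly those with
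\begin{equation}\label{eq:fibre}
2\sum_\ell n_\ell\le R-j-\sum_\ell\epsilon_\ell .
\end{equation}
They form an initial segment of the ranking, so equality holds for $\alt_R$. After summing over the produced words, the right-hand side depends only on $R$ and $j$. Divide by $\binom Rj$ and average over $B'$ and $j$, noting that $j$ has the law of $|X_{\alt_R}|$.
\end{proof}

The last two lemmas show that a cut inside a periodic word is expensive, while a cut in front of a rare pattern is cheaper.

\begin{lemma}\label{lem:per}
Let $\delta\le1/2$, let $\bz$ be nonempty, and let $2j|\bz|\le m$. Let $\mu>0$ be $j$ times the probability that $|\bz|$ given positions are all deleted. Then
$$K(\bz^j,\bz^j)\ge\max\big\{c\min\{\mu,1\},\ \tfrac12\log\mu-C\big\}.$$
\end{lemma}
\begin{proof}
Call one of the $2j$ copies of $\bz$ \emph{empty} if it is entirely deleted. Reveal the ordered list of the patterns on the nonempty copies; this determines the retained word. For each $i\in[j]$, reveal also how many of the copies $i$ and $j+i$ are empty. Let $W$ be the number of $i$ for which exactly one is empty.

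Given the revealed data, the choices of the empty copy in these $W$ pairs are independent and fair. The number of nonempty copies in the first half is thus a shifted $\mathrm{Bin}(W,1/2)$ variable. It is determined by the list and the number of deletions in the first half. A $\mathrm{Bin}(W,1/2)$ variable takes no value with probability above $(W+1)^{-1/2}$, so $K(\bz^j,\bz^j)\ge\frac12\E\log(1+W)$.

Write $W=Y-2V$, where $Y$ counts the empty copies and $V$ counts the pairs with both copies empty. Then $\E Y=2\mu$ and $\E V\le\delta\mu$. By negative correlation, the variance of each is at most its mean. Hence $\E W\ge\mu$ and $\operatorname{Var}W\le8\mu$. It follows that $\Pr(W\ge1)\ge\mu/(\mu+8)$ and $\Pr(W<\mu/2)\le32/\mu$, which give the two bounds.
\end{proof}

For $2L\le m$ put $A(L)\triangleq\alpha(2L)-2\alpha(L)\ge0$. By Lemma~\ref{lem:cut},
\begin{equation}\label{eq:merge}
\alpha(L+L')\ge\alpha(L)+\alpha(L')+A(L)\qquad(L\le L').
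\end{equation}
Suppose that $k,L\ge2$ and $\delta\le1/2$. In Lemma~\ref{lem:per} take $\bz=10$ and $j=\lfloor L/2\rfloor$, so that $\mu\ge\delta^2L/6$. Then
\begin{equation}\label{eq:A}
A(L)\ge\max\big\{c\min\{\lambda,1\},\ \tfrac12\log\lambda-C\big\},\qquad\lambda=\delta^2L .
\end{equation}

\begin{lemma}\label{lem:mark}
Let $\delta\le1/4$. Fix a nonempty word, and call its occurrences as a block of $X_{\bu\bv}$ \emph{markers}. Suppose that $X_{\bv}$ begins with a marker with probability at least $1-\theta$. Suppose also that each position of $\bu$, with at most $\tau$ exceptions, supplies the first symbol of a marker with probability at most $\beta$. Then for every integer $b\ge1$,
$$K(\bu,\bv)\le g(\theta)+g\big(10\delta|\bu|/b^2\big)+g\big(\tau+8\delta+b(\theta+2\beta)\big).$$
\end{lemma}
\begin{proof}
Let $\kappa=|X_{\bu}|$, and let $Q$ be the integer with $(Q-\frac12)b\le\kappa-\E\kappa<(Q+\frac12)b$. By Chebyshev's inequality,
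$$\E|Q|\le\sum_{j\ge1}\frac{\delta|\bu|}{(j-\frac12)^2b^2}\le\frac{5\delta|\bu|}{b^2}.$$
Listing the integers as $0,1,-1,2,\dots$ shows that $H(Q)\le g(2\E|Q|)$.

Given $Q$, there are $b$ candidates for $\kappa$. Let $\cE$ be the event that $X_{\bv}$ does not begin with a marker. On $\cE$, let $M$ be the number of candidates below $\kappa$. Off $\cE$, let $M$ be the number of candidates $i<\kappa$ such that a marker starts at index $i+1$. Then $X_{\bu\bv}$, $\mathbb I_{\cE}$, $Q$ and $M$ determine $\kappa$, and $M\le b$.

The counted markers start within the last $b$ symbols of $X_{\bu}$. These symbols come from the last $2b$ positions of $\bu$, unless those positions contain more than $b$ deletions. By Chebyshev's inequality the latter has probability at most $8\delta/b$. Hence $\E M\le b\theta+8\delta+\tau+2b\beta$. Add the entropies of $\mathbb I_{\cE}$, $Q$ and $M$.
\end{proof}

\section{Extremum Values of the Input Entropy}\label{sec:ext}

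\subsection{The $k$-Insertion Channel: Maximum Input Entropy}

\begin{theorem}\label{th:max}
Let $1\le k<m$, $R\in[m]$ and $p=(q-1)\lfloor m/R\rfloor$. Let $b_1,\dots,b_R$ be the run lengths of a balanced word in $\Sigma_{q,R}^m$. If $k\le p$, then
$$\max_{\by\in\Sigma_{q,R}^m}\HI(\by)=\log\binom mk-\sum_{i=1}^R\varphi(b_i),$$
and every maximizer is balanced. Every maximizer is also balanced if $p\ge2$ and $k^3\log m\le cm$, for a suitable absolute constant $c>0$.
\end{theorem}
\begin{proof}
Let $r=\lfloor m/R\rfloor$. By \eqref{eq:split}, a word with run lengths $r_i$ has $F\ge\sum_i\varphi(r_i)$. If it is not balanced, repeatedly move one symbol from a longest run to a shortest run until it is. By Lemma~\ref{lem:runs}, each move strictly lowers the sum, and the last move lowers it by at least $J_r$ or $J_{r+1}$.

Let $\by^*$ be the word whose $i$-th run has length $b_i$ and letter $i\bmod q$. Suppose that the leftmost embedding of $X_{\by^*}$ in $\by^*$ assigns some symbol to the wrong run, and consider the first such symbol. It is assigned to an earlier run with the same letter. That run contains a deletion, and the next $q-1$ runs are entirely deleted. This requires $p+1$ deletions and has probability at most $m\delta^{p+1}=k\delta^p$. Outside this event, the leftmost embedding gives the correct number of deletions in every run.

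If $k\le p$, the event is impossible. Then $F(\by^*)=\sum_i\varphi(b_i)$ by \eqref{eq:split}, and the first claim follows.

Now let $2\le p<k$ and $k^3\log m\le cm$. By \eqref{eq:split} and Fano's inequality, $F(\by^*)-\sum_i\varphi(b_i)\le Ck^2\delta^p\log m$. Also $J_r,J_{r+1}\ge\delta/(2p+2)$, because $\delta k\le1/2$. Since $(p+1)\delta^{p-2}\le3$, the ratio of the first bound to the second is at most $Ck^3\log m/m<1$.
\end{proof}

When $R\mid m$, the balanced binary words have the largest number of distinct subsequences for every $k$~\cite{LL}. The corresponding statement for the entropy is false.

\begin{theorem}\label{th:fail}
There are absolute constants $c,C>0$ such that, if $4\mid m$ and $Cm^{3/4}\le k\le cm$, then no balanced word maximizes $\HI$ on $\Sigma_{2,m/2}^m$.
\end{theorem}
\begin{proof}
Up to renaming, the only balanced word is $\by=(0011)^{m/4}$. Write $\by=\bu(0011)^6\bv$ with $\bu=(0011)^{\lfloor m/8\rfloor}$. Let $\bz=0^{13}\alt_{11}$ and $\by'=\bu\bz\bv\in\Sigma_{2,m/2}^m$. Lemmas~\ref{lem:cut} and~\ref{lem:per} give
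$$F(\by)\ge F(\bu)+F(\bv)+K(\bu,\bu)\ge F(\bu)+F(\bv)+\log(\delta^2\sqrt m)-O(1).$$
Apply Lemma~\ref{lem:mark} to $\bu$ and $\bz\bv$ with the marker $0^7$ and $b=\lceil\sqrt m\rceil$. We may take $\theta=\binom{13}7\delta^7$. A marker that starts in $\bu$ before its last two periods requires the next three runs $11$ to be deleted, so we may take $\beta=\delta^6$ and $\tau=4$. Since $F(\bz\bv)\le F(\bv)+24\log2$,
$$F(\by')\le F(\bu)+F(\bv)+\log(1+\delta^6\sqrt m)+O(1).$$
Thus $F(\by)-F(\by')\ge-\log\big(\delta^4+1/(\delta^2\sqrt m)\big)-O(1)$, which is positive in the stated range.
\end{proof}

\subsection{The $k$-Insertion Channel: Minimum Input Entropy}
We begin with a bound that holds for every $k$.

\begin{theorem}\label{th:all}
For all $q\ge2$, $1\le k<m$ and $R\in[m]$,
$$\HI(\bs)-\tfrac12\log(6k)\le\varphi(R)-\alpha(R)\le\min_{\by\in\Sigma_{q,R}^m}\HI(\by)\le\HI(\bs).$$
If $R=m$, then $\bs$ is a minimizer.
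\end{theorem}
\begin{proof}
Let $D$ be the number of deletions among $m-R$ fixed positions. Then $\log\binom mk=\varphi(R)+\varphi(m-R)+H(D)$, and in Lemma~\ref{lem:alt} we have $H(B')=\varphi(m-R)+H(D)$. That lemma therefore gives $\HI(\by)\ge\varphi(R)-\alpha(R)$. By \eqref{eq:split}, $F(\bs)\ge\varphi(m-R)+\alpha(R)$, so $\HI(\bs)\le\varphi(R)-\alpha(R)+H(D)$.

The hypergeometric variable $D$ has variance at most $k/4$. The bound $H(D)\le\frac12\log\big(2\pi e(\operatorname{Var}D+\frac1{12})\big)$ for integer variables~\cite{CT} gives $H(D)\le\frac12\log(6k)$. If $R=m$, then $H(D)=0$.
\end{proof}

\begin{corollary}\label{cor:rate}
If $m\to\infty$ with $k/m\to d\in(0,1)$ and $R/m\to\varrho$, then
$$\frac1m\min_{\by\in\Sigma_{q,R}^m}\HI(\by)\longrightarrow\varrho\,(1-d)\,h\Big(\frac d{1+d}\Big).$$
\end{corollary}
\begin{proof}
Let $j=|X_{\alt_R}|$. Then $\varphi(R)-\alpha(R)=H(X_{\alt_R}\mid j)\le R\log2$, so we may assume $\varrho>0$. Given $j$, the retained word is equivalent to the parity vector of the $j+1$ gaps around the retained positions. This vector is uniform given its weight $W$. Hence the entropy is $\E\log\binom{j+1}W+O(\log m)$.

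We have $j/R\to1-d$ in probability. The gaps form a uniform composition of $R-j$, so any two of them converge to independent geometric variables with ratio $d$. Such a variable is odd with probability $d/(1+d)$. By Chebyshev's inequality, $W/j\to d/(1+d)$ in probability, and Stirling's formula completes the proof.
\end{proof}

To find the run lengths of the minimizers we need three finer estimates. The first two bound the cost of a cut after a long run and after a stretch.

\begin{lemma}\label{lem:runend}
Let $\delta$ be small, $r\ge2$ and $\eta=\delta\xi(r)$. Suppose that $\bv$ begins with a letter other than $a$ and has no run longer than $r'$. Then
$$K(a^r,\bv)\le\eta\log(1/\eta)+C\eta\log\big(2+\delta\min\{r,r'\}\big).$$
\end{lemma}
\begin{proof}
Let $D=D_{a^r}$, and let $N$ be the number of leading $a$'s of $X_{a^r\bv}$. Let $\cE$ be the event that $D\ge1$ and $v_1$ is deleted. Then $\Pr(\cE)\le\eta$, and off $\cE$ we have $D=\max\{r-N,0\}$. Revealing $\mathbb I_{\cE}$ costs at most $g(\eta)\le\eta\log(1/\eta)+C\eta$. On $\cE$ we can recover $D$ in either of two ways.

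First, we can reveal $D$. Since $\E[D\,\mathbb I_{\cE}]\le\delta^2r$, by \eqref{eq:rare} this costs at most $\eta\,g(\max\{1,\delta r\})$.

Second, consider the part of $\bv$ before its first retained letter other than $a$, or all of $\bv$ if there is none. Reveal the number $I$ of letters other than $a$ in this part, and the number $D'$ of deleted $a$'s in it. Then $N$, $I$ and $D'$ determine $D$. Union bounds give
$$\E[I\,\mathbb I_{\cE}]\le\sum_{j\ge1}\delta^j\xi(r)\le2\eta,\qquad\E[D'\,\mathbb I_{\cE}]\le\sum_{j\ge1}r'\delta^{j+1}\xi(r)\le2\eta\delta r'.$$
By \eqref{eq:rare}, this costs at most $\eta\,g(2)+\eta\,g(2\delta r')$.
\end{proof}

\begin{lemma}\label{lem:stretch}
Let $\delta$ be small and $k\ge2$. Let $\bw a$ be a stretch with $|\bw|=L\ge1$, and let the first run of $\bv$ be $a^r$ with $r\ge2$. Put $\lambda=\delta^2L$ and $\eta=\delta\xi(r)$.
\begin{enumerate}
\item If $\lambda\le1$, then $K(\bw,\bv)\le\eta+\eta\log(1+\lambda/\eta)+C\lambda(\lambda+\delta)\Lambda$.
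\item If $2L\le m$, then $K(\bw,\bv)\le A(L)+C\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is proved in the Appendix. For part 2, if $L=1$ then $\lambda\le\eta$, and part 1 gives $K(\bw,\bv)\le C\eta$. Let $L\ge2$, and let $c$ be the constant in \eqref{eq:A}. If $\lambda\le\delta^{1/4}$, then part 1 and the inequality $\log(1+x)\le cx/2+C$ give $K(\bw,\bv)\le(c/2+o(1))\lambda+C\eta\le A(L)+C\eta$.

If $\lambda>\delta^{1/4}$, apply Lemma~\ref{lem:mark} with the marker $aa$ and $b=\lceil\delta^{-2/3}\sqrt\lambda\rceil$. A marker can start at a position of $\bw$ only if the next position is deleted, so we may take $\beta=\delta$, $\tau=0$ and $\theta=2\delta$. Hence
$$K(\bw,\bv)\le C\delta^{1/3}\Lambda+g\big(C\delta^{1/3}\sqrt\lambda\big).$$
For $\lambda\le\delta^{-1/2}$ this is at most $C\delta^{1/3}\Lambda(1+\sqrt\lambda)=o(\min\{\lambda,1\})$. For $\lambda>\delta^{-1/2}$ it is at most $\frac12\log\lambda-\frac14\Lambda+C$. In both cases it is at most $A(L)$, by \eqref{eq:A}.
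\end{proof}

The third estimate is a lower bound for the cut after the long run of $\bs$.

\begin{lemma}\label{lem:junction}
If $\delta$ is small, $k\ge2$, $r\ge1/(2\delta)$, $L\ge\delta^{-4/3}$ and $r+L\le m$, then $K(0^r,\alt_L)\ge\delta\Lambda/20$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cut} we may take $r=\lceil1/(2\delta)\rceil$ and $L=\lceil\delta^{-4/3}\rceil$. With $\bv=\alt_L$ and $D=D_{0^r}$,
$$K(0^r,\bv)=\E\log\frac{\omega_{X_{0^r\bv}}(0^r\bv)}{\binom rD\,\omega_{X_{\bv}}(\bv)},$$
and the ratio is always at least one. Consider the event that $v_1$ is deleted, $D\ge1$, and no two adjacent positions of $\bv$ are deleted. Given that $v_1$ is deleted, $D=0$ has probability at most $(1-r/m)^{k-1}\le e^{-1/4}$. So the event has probability at least $\delta(1-e^{-1/4}-\delta-\delta^2L)\ge\delta/5$.

On this event $X_{\bv}=0\bx$ for some $\bx$. By \eqref{eq:fibre}, $\omega_{0\bx}(\bv)=1$ and $\omega_{\bx}(\bv)\ge|\bx|+1\ge(L-1)/2$. Embedding $\bx$ in $\bv$ and the preceding zeros in $0^r$ shows that the numerator is at least $\binom r{D-1}(L-1)/2$. The ratio is therefore at least $(L-1)/(2r)\ge\delta^{-1/3}/2$, and $K(0^r,\bv)\ge\frac\delta5(\frac\Lambda3-\log2)$.
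\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ such that the following holds for all $q\ge2$, $R\in[m]$ and $1\le k\le cm$. If the long runs of $\by\in\Sigma_{q,R}^m$ have lengths $r_1\ge\dots\ge r_t$ with $t\ge2$, then
$$\HI(\by)\ge\HI(\bs)+c\sum_{i=2}^t\log(1+\delta r_i).$$
Hence every minimizer of $\HI$ on $\Sigma_{q,R}^m$ is skewed. The minimum lies between $\HI(\bs)-2\delta\Lambda$ and $\HI(\bs)$.
\end{theorem}
\begin{proof}
Words without long runs are covered by Theorem~\ref{th:all}, so let $\by$ have $t\ge1$ long runs. Put
$$\Gamma=\varphi(m-R+1)-\sum_{i=1}^t\varphi(r_i),\qquad x=\xi(r_1),\qquad\eta=\delta x.$$
We have $\Gamma=\sum_{i\ge2}G\big(r_i,\,1+\sum_{j<i}(r_j-1)\big)$. So for $t\ge2$, Lemma~\ref{lem:runs} gives
\begin{equation}\label{eq:Gamma}
\Gamma\ge c\sum_{i\ge2}\log(1+\delta r_i)\ge c\delta,\qquad\Gamma\ge\delta(\Lambda+\log x-2).
\end{equation}
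If $k=1$, the retained word identifies the run that contains the deletion. Then $F(\bs)-F(\by)=\Gamma$ by \eqref{eq:split}, and we are done. Assume $k\ge2$.

Divide $\by$ into \emph{pieces}: its long runs, and the maximal stretches formed by its other runs. Let the stretches have lengths $L_1\ge L_2\ge\cdots$, with $L_1=0$ if there are none. Their total length is $R-t\le R-1$. Put $K_{\bs}=K(0^{m-R+1},\alt_{R-1})$. Lemma~\ref{lem:alt} and \eqref{eq:merge} give
\begin{equation}\label{eq:lower}
F(\bs)=\varphi(m-R+1)+\alpha(R-1)+K_{\bs}\ge\sum_{\text{pieces }\bz}F(\bz)+\Gamma+\sum_{i\ge2}A(L_i)+K_{\bs}.
\end{equation}

To bound $F(\by)$, choose one piece as the \emph{root}. Detach the other pieces one at a time from the two ends, until only the root remains. Then $F(\by)$ equals $\sum F(\bz)$ plus the costs of these cuts. By symmetry, Lemmas~\ref{lem:runend} and~\ref{lem:stretch} apply at both ends, and they give the following bounds.
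\begin{itemize}
\item Detaching run $i\ge2$ costs at most $C\delta\Lambda\log(1+\delta r_i)$. These costs sum to $o(\Gamma)$.
\item Detaching stretch $i\ge2$ costs at most $A(L_i)+C\delta\xi(r)$, where $r$ is the length of the adjacent long run. A run has at most two neighbors, so these costs sum to at most $\sum_{i\ge2}A(L_i)+o(\Gamma)+C\eta$.
\item Detaching run $1$ costs at most $\eta\log(1/\eta)+C\eta\log(2+\delta r_2)\le\eta\log(1/\eta)+C\eta+o(\Gamma)$. Here $r_2=1$ if $t=1$.
\end{itemize}
Take stretch $1$ as the root, or run $1$ if there is no stretch. Comparing with \eqref{eq:lower},
\begin{equation}\label{eq:key}
F(\bs)-F(\by)\ge(1-o(1))\Gamma+K_{\bs}-\eta\log(1/\eta)-C\eta .
\end{equation}
The right-hand side is at least $-2\delta\Lambda$, which proves the last claim. It remains to show that $F(\bs)-F(\by)\ge c\,\Gamma$ when $t\ge2$.

\textbf{Case I}: $x\le\Lambda^{-2}$. Since $\eta\ge\delta^2$, the negative terms in \eqref{eq:key} total at most $3\delta/\Lambda=o(\Gamma)$.

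In the remaining cases $x>\Lambda^{-2}$, so $\Gamma\ge(1-o(1))\delta\Lambda$ by \eqref{eq:Gamma}.

\textbf{Case II}: $x>\Lambda^{-2}$, and either $x\le1/2$ or $L_1\ge\delta^{-4/3}$. The negative terms in \eqref{eq:key} total at most $x\delta\Lambda+C\delta$. If $x>1/2$, then $K_{\bs}\ge\delta\Lambda/20$ by Lemma~\ref{lem:junction}. In either event, \eqref{eq:key} gives $F(\bs)-F(\by)\ge(\frac1{20}-o(1))\Gamma$.

\textbf{Case III}: $x>1/2$ and $L_1<\delta^{-4/3}$. Take run $1$ as the root instead. It is no longer detached, but stretch $1$, if present, is. This stretch has $\lambda\le\delta^{2/3}$, so by part 1 of Lemma~\ref{lem:stretch} its cut costs at most
$$\delta+\delta\log(1+\delta^{-1/3})+C\delta^{4/3}\Lambda=\big(\tfrac13+o(1)\big)\delta\Lambda.$$
Hence $F(\bs)-F(\by)\ge(\frac23-o(1))\Gamma$.
\end{proof}

\subsection{The $k$-Deletion Channel: Minimum Input Entropy}
For this channel we have no analogue of Lemma~\ref{lem:alt}, so we compare a word with a skewed word built from its own stretches. In this subsection $\delta$ is small.

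Choose $(U_0,\dots,U_m)$ uniformly among the tuples of words of total length $k$, and call these words \emph{gaps}. Given a list of $j$ gaps, with repetitions allowed, consider the event that each has at least as many letters as its multiplicity in the list. Its probability is $\binom{m+k-j}m/\binom{m+k}m\le\delta^j$.

For $|\bz|=L\le m$, now let $X_{\bz}=U_0z_1U_1\cdots z_LU_L$, and let $S=(S_1,\dots,S_L)$ be the positions of $z_1,\dots,z_L$ in it. Given $X_{\bz}$, the embedding $S$ is uniform. Define
$$\tF(\bz)\triangleq H(S\mid X_{\bz})=\E\log\omega_{\bz}(X_{\bz}),\qquad\tp(r)\triangleq\tF(0^r),\qquad\tK(\bu,\bv)\triangleq\tF(\bu\bv)-\tF(\bu)-\tF(\bv).$$
The word $X_{\by}$ has the posterior distribution, so $\HD(\by)=\log\big(\binom{m+k}kq^k\big)-\tF(\by)$. As before, $\tF$ is invariant under reversal and renaming.

\begin{lemma}\label{lem:dcut}
Let $\bu,\bv$ be nonempty and $X=X_{\bu\bv}$. Let $\kappa$ be the first position after $S_{|\bu|}$ at which $X$ has the letter $v_1$. Then $0\le\tK(\bu,\bv)\le H(\kappa\mid X)$.
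\end{lemma}
\begin{proof}
Write $S=(S_{\bu},S_{\bv})$. The gaps are exchangeable, so $H(S_{\bu}\mid X,S_{\bv})=\tF(\bu)$ and $H(S_{\bv}\mid X,S_{\bu})=\tF(\bv)$. Thus $\tK(\bu,\bv)=I(S_{\bu};S_{\bv}\mid X)$. An embedding of $\bv$ can follow $S_{\bu}$ exactly when it starts at or after $\kappa$. So given $X$ and $\kappa$, the pair $(S_{\bu},S_{\bv})$ is uniform on a product set, and its parts are independent.
\end{proof}

\begin{lemma}\label{lem:druns}
If $2\le r\le r'$ and $r+r'-1\le m$, then $\tp(r+r'-1)+\tp(1)-\tp(r)-\tp(r')\ge c\,\xi(r)/q$.
\end{lemma}
\begin{proof}
Let $Z_j$ be the number of zeros in $U_j$. Given its sum, $(Z_0,\dots,Z_i)$ is a uniform composition, and its conditional entropy is $\tp(i)$. Hence
\begin{equation}\label{eq:inc}
\tp(i+1)-\tp(i)=H(Z_0\mid Z_0+\dots+Z_{i+1}),
\end{equation}
and the second difference of $\tp$ at $i$ is $I(Z_0;Z_1\mid Z_0+\dots+Z_{i+1})\ge0$. If $(i+2)\delta\le1/2$, then with probability at least $(i+2)\delta/(4q)$ these gaps contain exactly one letter and it is a zero. By \eqref{eq:one}, the second difference is then at least $\delta/(4q(i+1))$. Sum as in \eqref{eq:double}.
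\end{proof}

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:dcost}
Let $r\ge2$. If $\bv$ begins with a letter other than $a$, then $\tK(a^r,\bv)\le C\delta k\,(\delta k+\xi(r))\log m$. The same bound holds for $\tK(\bw,\bv)$ if $\bw$ is nonempty, $\bw a$ is a stretch, and the first run of $\bv$ is $a^r$.
\end{lemma}

This bound is too weak for a cut next to a very long run. Such a run can instead be lengthened in place.

\begin{lemma}\label{lem:lengthen}
If $r\ge2k$ and $|\bu|+r+|\bv|<m$, then $\tF(\bu a^{r+1}\bv)-\tF(\bu a^r\bv)\ge\tp(r+1)-\tp(r)$.
\end{lemma}
\begin{proof}
Let $X=X_{\bu a^{r+1}\bv}$. Let $U$ be the gap after the $k$-th letter of $a^{r+1}$, and let $Z$ be the number of $a$'s in $U$. Then $\tF(\bu a^{r+1}\bv)=H(Z\mid X)+H(S\mid X,Z)$. By \eqref{eq:inc},
$$H(Z\mid X)\ge H(Z\mid X,S_{\bu},S_{\bv})=\tp(r+1)-\tp(r).$$
Write $X=X'UaX''$. The word $X'X''$ has the law of $X_{\bu a^r\bv}$. Also $|X'|\ge|\bu|+k$ and $|X''|\ge|\bv|+k$, so every embedding of $\bu a^r\bv$ in $X'X''$ places $\bu$ in $X'$ and $\bv$ in $X''$.

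Fix such placements, with $N$ letters $a$ between them. They extend to $\binom Nr$ embeddings in $X'X''$. In $X$ there are $N+Z+1$ letters $a$ between them. So they extend to $\binom Nr$ embeddings of $\bu a^{r+1}\bv$ with the given value of $Z$. Hence $H(S\mid X,Z)\ge\tF(\bu a^r\bv)$.
\end{proof}

\begin{theorem}\label{th:del}
There is an absolute constant $c>0$ such that, if $qk^3\log m\le cm$, then for every $R\in[m]$ every minimizer of $\HD$ on $\Sigma_{q,R}^m$ is skewed.
\end{theorem}
\begin{proof}
Put $\varepsilon=k^3\log m/m$. Let $\by$ have long runs of lengths $r_1\ge\dots\ge r_t$ with $t\ge2$, and divide it into pieces as in Theorem~\ref{th:main}. If $r_1<2k$, let the \emph{core} be run $1$. Otherwise let it be run $1$ together with its adjacent stretches. Detach all other pieces from the two ends.

Each run $i\ge2$ enters Lemma~\ref{lem:dcost} for at most three cuts. Each of these costs at most $C\varepsilon\xi(r_i)$, because $\delta k\le k\xi(r_i)$. Run $1$ enters only if $r_1<2k$, and then for at most two cuts, each of cost at most $C(\delta k)^2\log m=C\varepsilon\delta$. Therefore
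$$\tF(\by)\le\tF(\text{core})+\sum_{\text{detached stretches }\bw}\tF(\bw)+\sum_{i\ge2}\tp(r_i)+C\varepsilon\sum_{i\ge2}\xi(r_i).$$
Now lengthen run $1$ inside the core to $m-R+1$. Append the detached stretches and $t-1$ single letters, renaming the letters of each so that no runs merge. The result is a skewed word $\by'\in\Sigma_{q,R}^m$.

Lengthening increases $\tF(\text{core})$ by at least $\tp(m-R+1)-\tp(r_1)$. This is immediate if $r_1<2k$, and follows from Lemma~\ref{lem:lengthen} otherwise. Since $\tK\ge0$, Lemma~\ref{lem:druns} gives
$$\tF(\by')-\tF(\by)\ge\tp(m-R+1)+(t-1)\tp(1)-\sum_{i=1}^t\tp(r_i)-C\varepsilon\sum_{i\ge2}\xi(r_i)\ge\Big(\frac cq-C\varepsilon\Big)\sum_{i\ge2}\xi(r_i).$$
This is positive when $q\varepsilon$ is small enough, so $\by$ is not a minimizer.
\end{proof}

\section*{Appendix}
Both proofs below consider a word $\bz=\bw\bv$, where $|\bw|=L$, $\bw a$ is a stretch, and the first run of $\bv$ is $a^r$ with $r\ge2$. For $i\in[L]$, let $j(i)\ge i+1$ be the largest index such that $z_p=z_{p-2}$ for all $i+2\le p\le j(i)$. Since $z_{L+2}=a\ne z_L$, we have $j(i)\le L+1$. Moreover,
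\begin{equation}\label{eq:break}
j=j(i)\le L\quad\Longrightarrow\quad z_{j+1}\notin\{z_{j-1},z_j\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stretch}, part 1]
We use the model of Section~\ref{sec:char}. Let $X=X_{\bz}$ and $\kappa=|X_{\bw}|$. Let $\kappa_0$ be the number of symbols that the leftmost embedding of $X$ in $\bz$ places in $\bw$. Say that there is a \emph{pair at} $i\in[L]$ if positions $i$ and $i+1$ are both deleted.

Suppose that there is no pair. Then each retained position up to $L+1$ is directly preceded by at most one deleted position, which carries a different letter. By induction, the leftmost embedding places all these symbols correctly. As $L$ or $L+1$ is retained, $\kappa_0=\kappa$. Hence $\Pr(\kappa_0\ne\kappa)\le\lambda$.

Let $\cB$ be the event that there are two pairs, or that there is a pair at some $i$ and a deletion in
$$\{j(i),\ j(i)+1,\ L+r+1\}\setminus\{i,i+1\}.$$
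Positions outside $\bz$ are ignored. A union bound gives $\Pr(\cB)\le\lambda^2+4\lambda\delta$.

Suppose that $\cB$ fails and that there is a pair at $i$, and let $j=j(i)$. The leftmost embedding is correct before $i$. By periodicity, it places each retained position $p\in[i+2,j]$ at $p-2$. Position $j+1$ is retained, and so is $j$ unless $j=i+1$. In both cases, the search for the symbol from position $j+1$ starts at position $j-1$.
\begin{itemize}
\item If $j\le L$, then by \eqref{eq:break} this symbol is placed correctly. The argument without pairs resumes, and $\kappa_0=\kappa$.
\item If $j=L+1$, this symbol is placed at $L+1$, so $\kappa_0$ is the number of retained positions up to $L+1$. Thus $\kappa_0=\kappa$ if $i=L$, and $\kappa_0=\kappa+1$ otherwise.
\end{itemize}

Let $\cA$ be the event that $\kappa_0\ge1$ and the suffix of $X$ starting at index $\kappa_0$ begins with $a$ but not with $a^{r+1}$. This event is determined by $X$. If $\cB$ fails and $\kappa_0=\kappa+1$, this suffix is $X_{\bv}$. Position $L+1$ is then retained, as is $L+r+1$ if it exists, so $\cA$ holds. On the other hand, if $\cA$ holds and $\kappa_0=\kappa$, then position $L$ and some position of $a^r$ are deleted. This has probability at most $\eta$.

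Reveal $\mathbb I_{\cB}$, and on $\cB$ reveal $\kappa$. Since $1\le L\le\delta^{-2}$, this costs at most $C\lambda(\lambda+\delta)\Lambda$. The only remaining uncertainty is on $\cA\setminus\cB$, between $\kappa=\kappa_0$ and $\kappa=\kappa_0-1$. These two parts have probabilities $p_0\le\eta$ and $p_1\le\lambda$. They contribute at most
$$p_0\log(1+p_1/p_0)+p_1\log(1+p_0/p_1).$$
This expression increases in both variables, so it is at most $\eta\log(1+\lambda/\eta)+\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dcost}]
We use the gap model. By Lemma~\ref{lem:dcut} and Fano's inequality, it suffices to guess $\kappa$ from $X$ with error probability at most $C\delta k(\delta k+\xi(r))$.

For the cut after $a^r$, guess the first occurrence of $v_1$ after the $r$-th $a$ of $X$. An error requires a letter $a$ in one of $U_0,\dots,U_{r-1}$. As there are only $k$ inserted letters, it also requires a letter $v_1$ in one of the last $k$ of these gaps. The error probability is thus at most $\delta k\,\xi(r)$.

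For the cut after $\bw$, let $\gamma_p$ be the position of $z_p$ in the leftmost embedding of $\bz$ in $X=X_{\bz}$. Guess $\gamma_{L+1}+2$ if $X$ reads $a\,z_L\,a^r$ from position $\gamma_{L+1}$, and guess $\gamma_{L+1}$ otherwise. Let $\cB$ be the union of the following events.
\begin{itemize}
\item Among $U_0,\dots,U_{L-1}$, one gap has at least three letters, or two gaps have at least two letters each.
\item For some $i\in[L]$, the gap $U_{i-1}$ has two letters, and another gap among $U_{j(i)-3},\dots,U_{j(i)}$ and $U_{L+1},\dots,U_{L+r-1}$ is nonempty.
\end{itemize}
With $\lambda=\delta^2L\le\delta k$, a union bound gives $\Pr(\cB)\le\lambda^2+\lambda(5\delta+\xi(r))$. Assume that $\cB$ fails.

Let $\kappa_p$ be the first occurrence of $z_p$ after $S_{p-1}$, where $S_0=0$. Then $\gamma_1=\kappa_1$ and $\kappa=\kappa_{L+1}$. For $p\le L$, the equality $\gamma_p=\kappa_p$ implies $\gamma_{p+1}=\kappa_{p+1}$ unless $U_{p-1}=z_pz_{p+1}$.

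Suppose that this exception occurs at $p=i$, and let $j=j(i)$. The leftmost embedding uses the two letters of $U_{i-1}$. By periodicity, $\gamma_{i+2}=S_i$ if $j\ge i+2$, and $\gamma_{p+2}=\kappa_p$ for $i<p\le j-2$. The gaps $U_{j-3},\dots,U_j$ other than $U_{i-1}$ are empty. So $\gamma_j=S_j-2$, and the next three letters of $X$ are $z_{j-1}z_jz_{j+1}$. If $j\le L$, then \eqref{eq:break} gives $\gamma_{j+1}=S_{j+1}=\kappa_{j+1}$, and the induction resumes. If $j=L+1$, then $\gamma_{L+1}=\kappa-2$ and $X$ reads $a\,z_L\,a^r$ from there, so the guess is correct.

The only remaining error is that $\gamma_{L+1}=\kappa$ and $X$ reads $a\,z_L\,a^r$ from $\kappa$. This letter $z_L$ then lies in $U_L$ or $U_{L+1}$. If it were the only letter in $U_L,\dots,U_{L+r}$, it would be followed by exactly $r-1$ consecutive $a$'s. So these gaps contain a second letter, and the event has probability at most $2\delta\xi(r+1)\le3\delta\xi(r)$. Adding $\Pr(\cB)$ gives the required bound.
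\end{proof}

\end{document}
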